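# A Short Proof of the Error Bound for Matrix Completion under a Low-Rank Missing Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Wong and Chen bounded the error of a matrix completion estimator whose inverse probability weights are fitted by a low-rank logistic model. We give a short, self-contained proof of their theorem and show that the first term of their bound suffices. Restricted strong convexity is obtained from a two-point comparison and Markov's inequality, without symmetrization, concentration of suprema, peeling or a cone condition. The fitted weights are handled by conditioning and by counting the overestimated probabilities. We also show that the constants in the original statement must depend on the missing mechanism, and we adjust two definitions so that this dependence disappears.

**Keywords:** Contraction; Inverse probability weighting; Nuclear norm; Restricted strong convexity.

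## 1 Introduction

In noisy matrix completion, a low-rank matrix $A_\star$ is estimated from a random subset of its corrupted entries. When the entries are observed with unequal probabilities, it is natural to estimate these probabilities and to weight the loss by their inverses. Mao, Wong and Chen (2021), henceforth MWC, estimate them by a variant of the one-bit method of Davenport et al. (2014); see also Ma and Chen (2019). Their main result, Theorem 4 of the arXiv version, bounds the mean squared error of the resulting estimator of $A_\star$.

The central step in bounds of this kind is restricted strong convexity: the squared error on the observed entries must control the squared error on all entries. Its established proof cuts a class of matrices into shells, applies symmetrization, contraction and a concentration inequality for suprema on each shell, and sums over the shells (Negahban and Wainwright, 2012; Klopp, 2014). Wainwright (2019, Chapter 10) and Liu and Weng (2024) obtain a smaller remainder by choosing different shells. Such peeling arguments remain in current use (e.g., Fouda et al., 2026; Wang and Wong, 2026). The analysis of MWC also draws on a mean squared error bound for the estimated inverse probabilities.

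Our proof is simpler in three respects.

(i) We keep the nuclear-norm penalty inside a single supremum. Its expectation is polynomially small, so Markov's inequality gives restricted strong convexity directly.

(ii) We bound the noise conditionally on the observation pattern. This uses only a lower bound on the estimated probabilities.

(iii) We replace the mean squared error of the inverse probabilities by a count of the overestimated entries. The count follows from the first-order condition for the likelihood.

The comparison in (i) adapts the coordinatewise proof of the contraction principle (Ledoux and Talagrand, 1991), in the form that allows an additive term (Meir and Zhang, 2003; Maurer, 2016). Keeping a negative term inside the supremum is also the idea behind offset Rademacher complexity (Liang et al., 2015). The main external tool is the matrix Bernstein inequality, and no result of MWC is used. We have not seen their supplement, so our description of their work rests on its main text.

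## 2 Model and Method

### 2.1 General Setup

As in the theorem of MWC, all matrices are $n\times n$, $n\ge2$, and $f(m)=e^m/(1+e^m)$. Scalar functions act on matrices entrywise, and $J$ is the matrix of ones. We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, nuclear, Frobenius and entrywise maximum norms, and $d^2(A,B)=n^{-2}\|A-B\|_F^2$.

The entry $(i,j)$ of $Y=A_\star+\epsilon$ is observed when $w_{ij}=1$. Put $W=(w_{ij})$. The conditions are those of MWC.

**C1.** The $w_{ij}$ are independent Bernoulli variables, independent of $\epsilon$, with means $\Theta_\star=(\theta_{ij})=f(M_\star)$.

**C2.** $M_\star=\mu_\star J+Z_\star$, where $\langle J,Z_\star\rangle=0$, $|\mu_\star|\le\alpha_1$ and $\|Z_\star\|_\infty\le\alpha_2$. The bounds $\alpha_1,\alpha_2$ may vary with $n$.

**C3.** The $\epsilon_{ij}$ are independent and centered. For positive constants $c_\sigma,\eta$ and all integers $l\ge2$, they satisfy $\mathsf E|\epsilon_{ij}|^l\le l!\,c_\sigma^2\eta^{l-2}/2$.

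**C4.** $\|A_\star\|_\infty\le a$ for a positive constant $a$.

Let $\theta_L$ and $\theta_U$ be the smallest and largest $\theta_{ij}$. For $\beta\ge0$, let $T=(t_{ij})$ be $Z_\star$ with its entries clipped to $[-\beta,\beta]$, and let $N_\beta$ be the number of entries changed by clipping. Put $\Theta_\beta=(\theta_{ij,\beta})=f(\mu_\star J+T)$. The ranks of $A_\star$, $Z_\star$ and $T$ are $r$, $r_Z$ and $r_T$, with the convention that $r=1$ if $A_\star=0$.

### 2.2 Estimation of $\Theta_\star$

The log-likelihood $\ell(M)=\sum_{i,j}\{w_{ij}m_{ij}-\log(1+e^{m_{ij}})\}$ is strictly concave, with gradient $W-f(M)$. First, $(\hat\mu,\hat Z)$ maximizes $\ell(\mu J+Z)$ subject to

$$|\mu|\le\alpha_1,\qquad \|Z\|_\infty\le\alpha_2,\qquad \|Z\|_*\le\alpha_2nr_Z^{1/2},\qquad\langle J,Z\rangle=0. \tag{2.1}$$

Next, $\hat Z_\beta$ maximizes $\ell(\hat\mu J+Z)$ subject to

$$\|Z\|_\infty\le\beta,\qquad\|Z\|_*\le\beta nr_T^{1/2}. \tag{2.2}$$

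The estimated probabilities are $\hat\Theta_\beta=(\hat\theta_{ij})=f(\hat\mu J+\hat Z_\beta)$, with minimum $\hat\theta_L$. Note that $(\mu_\star,Z_\star)$ satisfies (2.1) and $T$ satisfies (2.2).

### 2.3 Estimation of $A_\star$

For $\tau>0$, let

$$\hat A_\beta\in\operatorname*{arg\,min}_{\|A\|_\infty\le a}\Big\{\frac1{n^2}\sum_{i,j}\frac{w_{ij}}{\hat\theta_{ij}}(A_{ij}-Y_{ij})^2+\tau\|A\|_*\Big\}. \tag{2.3}$$

## 3 Theoretical Properties

All proofs are given in the Supplementary Material below.

### 3.1 Probabilities of observation

Following MWC, define $h_{\alpha_1,\beta}=(1+e^{\alpha_1+\beta})^{-1}$ and

$$k'=\min\big\{\alpha_1^2,\ e^{\alpha_1+\alpha_2}(\alpha_1+\alpha_2r_Z^{1/2})n^{-1/2}\big\},$$

$$k=\min\Big[\beta^2,\ \frac{\beta\{8N_\beta+(n^2-N_\beta)k'^{1/2}\}}{h_{\alpha_1,\beta}\,n^2}+\frac{\alpha_1+\beta r_T^{1/2}}{h_{\alpha_1,\beta}\,n^{1/2}}\Big].$$

MWC specify $k$ only up to order, which affects only the constants below. Our lemma on the likelihood is deterministic.

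**Lemma 1.** *Assume C2 and put $\gamma=n^{-1/2}\|W-\Theta_\star\|$. Then $(\hat\mu-\mu_\star)^2\le8(1\vee\gamma)k'$, and*

$$n^{-2}\,\#\{(i,j):\hat\theta_{ij}>e\,\theta_{ij,\beta}\}\le h_{\alpha_1,\beta}^{-1}\big\{2\gamma\beta(r_T/n)^{1/2}+|\hat\mu-\mu_\star|\big\}.$$

### 3.2 Target matrix

We begin with restricted strong convexity. Inequalities of this form are known (Wainwright, 2019, Chapter 10); what we contribute is the proof.

**Lemma 2.** *Assume C1, $n\ge3$ and $n\theta_L\ge\log n$. Put $\lambda=20(n\log n/\theta_L)^{1/2}$. With probability at least $1-9n^{-5}$,*

$$\|D\|_F^2\le\sum_{i,j}\frac{w_{ij}}{\theta_{ij}}D_{ij}^2+6\lambda\|D\|_*+1\qquad\text{whenever }\|D\|_\infty\le1.$$

This gives an error bound for any weights computed from $W$. Write $s=\max(a,c_\sigma,\eta)$ and $B(H)=\#\{(i,j):\hat\theta_{ij}>H\theta_{ij}\}$.

**Proposition 1.** *Assume C1, C3, C4, $n\ge3$ and $n\theta_L\ge\log n$. Let the $\hat\theta_{ij}$ in (2.3) be any positive functions of $W$. With probability at least $1-10n^{-5}$, all $H,\tau>0$ with*

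$$nH\tau\ge480\,s\max\big\{\theta_L^{-1/2},\ H\theta_U^{1/2}/\hat\theta_L\big\}\Big(\frac{\log n}{n}\Big)^{1/2} \tag{3.1}$$

*satisfy*

$$d^2(\hat A_\beta,A_\star)\le9rn^2H^2\tau^2+\frac{8a^2B(H)}{n^2\theta_L}.$$

To state the main theorem, put

$$h_{(1),\beta}=\max_{i,j}\frac{f(\mu_\star+t_{ij})}{\theta_{ij}},\qquad g=e^{-\mu_\star/2+\alpha_2-\beta+|\alpha_2/2-\beta|},$$

$$\Delta=\max\Big\{\frac{(c_\sigma\vee a)\,g\,(n\log n)^{1/2}}{n^2},\ \frac{\eta\,e^{\mu_\star/2+\alpha_1+|\alpha_2/2-\beta|}\,k^{1/2}\log^{3/2}n}{h_{\alpha_1,\beta}\,n}\Big\}.$$

MWC assert that there are constants independent of $\beta$ such that, if $h_{(1),\beta}\tau\ge C_4\Delta$, then with probability at least $1-3/(2n)$,

$$d^2(\hat A_\beta,A_\star)\le\max\Big\{C_6n^2h_{(1),\beta}^2r\tau^2+C_7h_{(1),\beta}^2h_{(2),\beta}^2\frac{r\log n}n,\ C_5h_{(1),\beta}h_{(3),\beta}\frac{\log^{1/2}n}n\Big\}. \tag{3.2}$$

The factors $h_{(2),\beta}$ and $h_{(3),\beta}$ are not defined in their main text. The next theorem implies (3.2) whatever their values.

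**Theorem 1.** *Assume C1–C4 and let $\beta\ge0$. Choose $K\ge\max(\mu_\star,0)$ so that at least one of the following holds:*

$$\text{(a) }\alpha_2\le K;\qquad\text{(b) }\beta>1;\qquad\text{(c) }k'\le K;\qquad\text{(d) }\alpha_2^2r_Ze^{3\alpha_2-\mu_\star}\log n\le Kn.$$

*There are constants $C_4,C_6$, depending only on $(a,c_\sigma,\eta,K)$, such that with probability at least $1-1/n$,*

$$d^2(\hat A_\beta,A_\star)\le C_6\,n^2h_{(1),\beta}^2\,r\tau^2\qquad\text{for all $\tau$ with }h_{(1),\beta}\tau\ge C_4\Delta.$$

The choice $K=\max(\mu_\star,\alpha_2)$ is always available, so no model is excluded. For given $K$, the constants do not depend on $\beta$, $n$, $\alpha_1$ or the ranks, and the observation probabilities may tend to zero. Cases (b)–(d) allow $\alpha_2$ to diverge while $K$ stays fixed.

We deduce Theorem 1 from a version that involves no $K$. Let

$$\hat h=\max_{i,j}\frac{f(\hat\mu+t_{ij})}{\theta_{ij}},$$

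and let $\Delta_+$ be $\Delta$ with $g$ replaced by $g_+=g\vee1$. Since $g\ge e^{(\alpha_2-\mu_\star)/2}$, we have $\Delta_+=\Delta$ unless every observation probability exceeds $1/2$.

**Theorem 2.** *Assume C1–C4 and let $\beta\ge0$. There are constants $C_4,C_6$, depending only on $(a,c_\sigma,\eta)$, such that with probability at least $1-1/(2n)$,*

$$d^2(\hat A_\beta,A_\star)\le C_6\,n^2\hat h^2\,r\tau^2\qquad\text{for all $\tau$ with }\hat h\tau\ge C_4\Delta_+.$$

### 3.3 Comparison with the Original Statement

One might read (3.2) as claiming constants that are uniform in $\mu_\star$ and $\alpha_2$. That reading is false already at $\beta=0$. In this case Section 5.3 of MWC evaluates the last two terms of (3.2) as $C_7rU$ and $C_5U^{1/2}$, where $U=\theta_U\theta_L^{-2}n^{-1}\log n$.

**Proposition 2.** *Let $\beta=0$, and evaluate (3.2) in this way. Its constants cannot be chosen independently of $\alpha_2$, even when $\mu_\star<0$, $r=1$ and $r_Z=O(\log^3n)$. Nor can they be chosen uniformly over $\mu_\star>0$, even when $\alpha_2=0$.*

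Thus some dependence on $K$ is necessary in Theorem 1. The first failure arises because $\hat\mu$ need not be close to $\mu_\star$, and an error in $\hat\mu$ rescales the effective penalty. The factor $\hat h$ in Theorem 2 accounts for this rescaling.

## 4 Concluding Remarks

For $\beta\le1$, the proof of Theorem 2 uses only that $\hat\mu$ and $\hat Z_\beta$ are functions of $W$ with $\|\hat Z_\beta\|_\infty\le1$. It therefore also covers the penalized and winsorized probability estimators of MWC. In this range, Proposition 1 and Case 1 of Section S5 give the rate $r\theta_U\theta_L^{-2}n^{-1}\log n$ for a suitable $\tau$, without requiring $\beta\to0$.

We have not decided whether a bound on $r_Z$ alone could replace conditions (a)–(d). For bounded $r_Z$ and $\beta\le1$, condition (d) is stronger by a factor $\alpha_2^2$ than the requirement that the first term of $n\Delta$ be bounded. Theorem 2 needs no such condition.

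## Supplementary Material

### S1 Preliminaries

Both $\log f$ and $\log f'$ are 1-Lipschitz, and $f'(m)\ge e^{-|m|}/4$.

We use the matrix Bernstein inequality in the following form (Tropp, 2012, Theorem 6.2, applied to the self-adjoint dilation). Let $X$ have independent centered entries with $\mathsf E|X_{ij}|^l\le l!\,v_{ij}R^{l-2}/2$ for all integers $l\ge2$. If all row and column sums of $(v_{ij})$ are at most $v$, then $\Pr(\|X\|\ge x)\le2n\exp\{-x^2/(2v+2Rx)\}$. In particular,

$$\Pr\{\|X\|>20(v\log n)^{1/2}\}\le2n^{-8}\qquad\text{if }v\ge R^2\log n. \tag{S1}$$

Let $\Xi$ have entries $\xi_{ij}=1-w_{ij}/\theta_{ij}$, and suppose $n\theta_L\ge\log n$. Apply (S1) with $(v,R)=(n/\theta_L,1/\theta_L)$ and with $(v,R)=(n\theta_U,1)$. Each of the bounds

$$\|\Xi\|\le\lambda,\qquad\gamma\le20(\theta_U\log n)^{1/2} \tag{S2}$$

then fails with probability at most $2n^{-8}$.

### S2 Proof of Lemma 1

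Put $\hat M=\hat\mu J+\hat Z$. Optimality over the convex set (2.1) gives $\langle W-f(\hat M),\hat M-M_\star\rangle\ge0$. Hence

$$\langle f(\hat M)-f(M_\star),\hat M-M_\star\rangle\le\langle W-\Theta_\star,\hat M-M_\star\rangle\le\gamma n^{3/2}\big(|\hat\mu-\mu_\star|+2\alpha_2r_Z^{1/2}\big). \tag{S3}$$

The entries of $\hat M-M_\star$ have mean $\hat\mu-\mu_\star$, so the left side is at least $e^{-\alpha_1-\alpha_2}n^2(\hat\mu-\mu_\star)^2/4$. Together with $|\hat\mu-\mu_\star|\le2\alpha_1$, this proves the first claim.

Optimality over (2.2) gives $\langle W-\hat\Theta_\beta,\hat Z_\beta-T\rangle\ge0$. Moreover, $\langle\Theta_\star-\Theta_\beta,\hat Z_\beta-T\rangle\le0$ term by term: $\theta_{ij}>\theta_{ij,\beta}$ forces $t_{ij}=\beta$, and $\theta_{ij}<\theta_{ij,\beta}$ forces $t_{ij}=-\beta$. Therefore

$$\begin{aligned}\big\langle\hat\Theta_\beta-\Theta_\beta,\ \hat Z_\beta-T+(\hat\mu-\mu_\star)J\big\rangle&\le\langle W-\Theta_\star,\hat Z_\beta-T\rangle+n^2|\hat\mu-\mu_\star|\\&\le2\gamma\beta n^{3/2}r_T^{1/2}+n^2|\hat\mu-\mu_\star|.\end{aligned}$$

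Each summand on the left has the form $\{f(x)-f(y)\}(x-y)\ge0$. If $\hat\theta_{ij}>e\,\theta_{ij,\beta}$, then $x-y>1$, and the summand is at least $\theta_{ij,\beta}\ge h_{\alpha_1,\beta}$. This proves the second claim. ∎

### S3 Proof of Lemma 2

All suprema are over matrices with entries in $[-1,1]$. On this interval, $\phi(x)=(x^2+2x)/4$ is nondecreasing and 1-Lipschitz. We claim that

$$\mathsf E\sup_D\big\{\langle\Xi,\phi(D)\rangle-\lambda\|D\|_*\big\}\le\mathsf E\sup_D\big\{\langle\Xi,D\rangle-\lambda\|D\|_*\big\}. \tag{S4}$$

Fix $(i,j)$ and write $\theta=\theta_{ij}$. For bounded functions $G$ and $\psi$, averaging over the two values of $\xi_{ij}$ gives

$$\mathsf E\sup_D\{G(D)+\xi_{ij}\psi(D_{ij})\}=\sup_{D,D'}\big[(1-\theta)G(D)+\theta G(D')+(1-\theta)\{\psi(D_{ij})-\psi(D'_{ij})\}\big].$$

Take $\psi=\phi$. A pair with $D_{ij}<D'_{ij}$ contributes at most $\sup G$, which is already the supremum over pairs with $D=D'$. For every other pair, $\phi(D_{ij})-\phi(D'_{ij})\le D_{ij}-D'_{ij}$. So replacing $\phi$ by the identity cannot decrease the expectation. Making this replacement one entry at a time, conditionally on the other entries of $\Xi$, proves (S4).

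The supremum on the right of (S4) is zero when $\|\Xi\|\le\lambda$, and it never exceeds $\sum_{i,j}|\xi_{ij}|\le n^3$. By (S2), its expectation is at most $2n^{-5}$. The supremum on the left is nonnegative, as $D=0$ shows. By Markov's inequality, it exceeds $1/4$ with probability at most $8n^{-5}$. When it is at most $1/4$ and $\|\Xi\|\le\lambda$, every $D$ satisfies

$$\|D\|_F^2-\sum_{i,j}\frac{w_{ij}}{\theta_{ij}}D_{ij}^2=4\langle\Xi,\phi(D)\rangle-2\langle\Xi,D\rangle\le6\lambda\|D\|_*+1.\qquad∎$$

### S4 Proof of Proposition 1

A row or column sum $S$ of $W$ has $\mathsf Ee^S\le e^{2n\theta_U}$. Hence all these sums are at most $9n\theta_U$, except with probability $2n^{-6}$.

Condition on such a $W$. The weights are now fixed, so $X=(w_{ij}\epsilon_{ij}/\hat\theta_{ij})$ has independent centered entries. Apply (S1) with $R=s/\hat\theta_L$, $v_{ij}=w_{ij}R^2$ and $v=9n\theta_UR^2$. Except with probability $2n^{-8}$,

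$$\|X\|\le60s(n\theta_U\log n)^{1/2}/\hat\theta_L.$$

This bound and the conclusion of Lemma 2 hold together with probability at least $1-10n^{-5}$. We work on that event. Put $u=n^2\tau$, so that (3.1) gives $u\ge4\|X\|$ and $Hu\ge24a\lambda$.

Let $D=\hat A_\beta-A_\star$. We use the usual decomposition of the nuclear norm (e.g., Klopp, 2014). Project $D$ on the left and right onto the orthogonal complements of the column and row spaces of $A_\star$, and call the result $D_2$. Then $D_1=D-D_2$ has rank at most $2r$ and $\|D_1\|_F\le\|D\|_F$. Also $\|A_\star+D_2\|_*=\|A_\star\|_*+\|D_2\|_*$. Thus

$$\|A_\star\|_*-\|\hat A_\beta\|_*\le\|D_1\|_*-\|D_2\|_*\le2\|D_1\|_*-\|D\|_*\le(8r)^{1/2}\|D\|_F-\|D\|_*.$$

Comparing the objective (2.3) at $\hat A_\beta$ and at $A_\star$ now gives

$$\sum_{i,j}\frac{w_{ij}}{\hat\theta_{ij}}D_{ij}^2\le2\langle X,D\rangle+u\big(\|A_\star\|_*-\|\hat A_\beta\|_*\big)\le(8r)^{1/2}u\|D\|_F-\frac u2\|D\|_*.$$

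Apply Lemma 2 to $D/(2a)$. Since $1/\theta_{ij}\le H/\hat\theta_{ij}$ for all but $B(H)$ entries,

$$\begin{aligned}\|D\|_F^2&\le H\sum_{i,j}\frac{w_{ij}}{\hat\theta_{ij}}D_{ij}^2+12a\lambda\|D\|_*+4a^2\{1+B(H)/\theta_L\}\\&\le(8r)^{1/2}Hu\|D\|_F+4a^2\{1+B(H)/\theta_L\}.\end{aligned}$$

It follows that $\|D\|_F^2\le8rH^2u^2+8a^2\{1+B(H)/\theta_L\}$. Use $8a^2\le H^2u^2$ and divide by $n^2$. ∎

### S5 Proof of Theorem 2

Here $C$ denotes constants depending only on $(a,c_\sigma,\eta)$, and $c_0\le1$ is a sufficiently small such constant. Put $\delta=n\Delta_+$. If $\delta>c_0$, the theorem follows from $d^2(\hat A_\beta,A_\star)\le4a^2$ by taking $C_4\ge1$ and $C_6\ge4a^2/c_0^2$. So assume $\delta\le c_0$.

We have

$$\theta_L^{-1}\le1+e^{\alpha_2-\mu_\star}\le2g_+^2,\qquad g_+(n^{-1}\log n)^{1/2}\le\delta/a. \tag{S5}$$

For small $c_0$, this forces $n\ge3$ and $n\theta_L\ge\log n$. We work on the event where (S2) and the conclusion of Proposition 1 hold. It has probability at least $1-1/(2n)$.

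Take $H=e^2\hat h$. It suffices to prove

$$\frac{H\theta_U^{1/2}}{\hat\theta_L}\Big(\frac{\log n}n\Big)^{1/2}\le C\delta,\qquad\frac{B(H)}{n^2\theta_L}\le C\delta^2. \tag{S6}$$

Indeed, by (S5) and (S6), the hypothesis $n\hat h\tau\ge C_4\delta$ implies (3.1) for large $C_4$. Proposition 1 then bounds the error by $9e^4rn^2\hat h^2\tau^2+C\delta^2\le C_6rn^2\hat h^2\tau^2$.

*Case 1: $\beta\le1$ or $Z_\star=0$.* The entries of $T$ and $\hat Z_\beta$ lie in $[-1,1]$; if $Z_\star=0$, both matrices vanish by (2.2). Hence all $\hat\theta_{ij}$ and $f(\hat\mu+t_{ij})$ are within a factor $e$ of $f(\hat\mu)$. This gives $B(H)=0$ and $H/\hat\theta_L\le e^4/\theta_L$.

If $Z_\star=0$, then $\theta_U^{1/2}/\theta_L=\theta_L^{-1/2}\le2g_+$. If $\beta\le1$, then $\theta_U\le\min(1,e^{\mu_\star+\alpha_2})$ gives

$$\theta_U^{1/2}/\theta_L\le1+e^{(3\alpha_2-\mu_\star)/2}\le(1+e^2)g_+.$$

In both situations (S6) follows from (S5).

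*Case 2: $\beta>1$ and $Z_\star\ne0$.* Put $Q=e^{\alpha_1+\max(\alpha_2,2\beta)}$. Square the second term of $\Delta$, and use $\mu_\star\ge-\alpha_1$ and $h_{\alpha_1,\beta}^{-1}\ge e^\beta$. This gives

$$Qk\log^3n\le\delta^2/\eta^2<1. \tag{S7}$$

Thus $k<1<\beta^2$, and $k$ equals the second expression in its definition. The weighted average of $8$ and $k'^{1/2}$ in that expression is less than $1$, so it is at least $k'^{1/2}$. Since $r_T\ge1$,

$$k\ge h_{\alpha_1,\beta}^{-1}\big\{k'^{1/2}+\beta(r_T/n)^{1/2}\big\}\ge n^{-1/2}. \tag{S8}$$

By Lemma 1, (S2) and (S8), both $|\hat\mu-\mu_\star|$ and the proportion of entries with $\hat\theta_{ij}>e\,\theta_{ij,\beta}$ are at most $Ck\log n$. By (S7), $|\hat\mu-\mu_\star|\le1$ for small $c_0$. Hence

$$e^{-1}h_{(1),\beta}\le\hat h\le e\,h_{(1),\beta}. \tag{S9}$$

In particular $H\theta_{ij}\ge e\,\theta_{ij,\beta}$, so $B(H)\le Cn^2k\log n$. Since $\theta_L^{-1}\le2Q$, the second bound in (S6) follows from (S7).

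Finally, $h_{(1),\beta}\le e^{(\alpha_2-\beta)_+}$ and $\hat\theta_L^{-1}\le2e^{\alpha_1+\beta}$, so $H/\hat\theta_L\le2e^3Q$. By (S8) and (S7), the first quantity in (S6) is at most $CQk\log^{1/2}n\le C\delta^2\le C\delta$. ∎

### S6 Proof of Theorem 1

Constants, including $c_0$, may now depend on $K$. We have $\Delta\le\Delta_+\le e^{K/2}\Delta$. As before, we may assume $\delta\le c_0$ and work on the event of Section S5.

By Theorem 2, it suffices to bound $\hat h/h_{(1),\beta}$ above and below by positive constants. In Case 2 this is (S9). In Case 1 the ratio is within a factor $e^2$ of $f(\hat\mu)/f(\mu_\star)$, so we bound the latter.

(a) Let $p=n^{-2}\sum_{i,j}w_{ij}$. By (S2) and (S5), $|\langle\Xi,J\rangle|\le n\lambda\le n^2/2$. Hence $\theta_L/2\le p\le2\theta_U$. Optimality in $\mu$ gives

$$(\hat\mu-\mu_\star)\big\{p-n^{-2}\langle J,f(\hat M)\rangle\big\}\ge0.$$

If $\hat\mu>\mu_\star$, then $e^{-K}f(\hat\mu)\le p\le2e^Kf(\mu_\star)$. If $\hat\mu<\mu_\star$, then $e^Kf(\hat\mu)\ge p\ge e^{-K}f(\mu_\star)/2$. So the ratio is within a factor $2e^{2K}$ of $1$.

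(b) Case 1 occurs only when $Z_\star=0$. Then $\hat Z=0$ by (2.1), and the argument for (a) applies.

(c) A matrix with independent centered entries in $[-1,1]$ has spectral norm at most $Cn^{1/2}$, except with probability $2e^{-n}\le1/(2n)$ (Vershynin, 2018, Theorem 4.4.5). So $\gamma\le C$, and Lemma 1 gives $|\hat\mu-\mu_\star|\le C$.

(d) By (b) we may assume $\beta\le1$. The smallest entry $\nu$ of $f'(M_\star)$ is at least $e^{\mu_\star-\alpha_2-2K}/4$. Since $\log f'$ is 1-Lipschitz, every entry $m$ of $M_\star$ satisfies

$$\{f(m+x)-f(m)\}x\ge\nu|x|(1-e^{-|x|})\ge\nu(|x|-1).$$

Hence (S3) yields $|\hat\mu-\mu_\star|-1\le\rho\big(|\hat\mu-\mu_\star|+2\alpha_2r_Z^{1/2}\big)$, where by (S2)

$$\rho=\frac{\gamma}{\nu n^{1/2}}\le Ce^{(3\alpha_2-\mu_\star)/2}\Big(\frac{\log n}n\Big)^{1/2}\le C\delta\le\frac12.$$

Condition (d) now gives $|\hat\mu-\mu_\star|\le2+4\rho\alpha_2r_Z^{1/2}\le C$. ∎

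### S7 Proof of Proposition 2

This section is not needed for the theorems. In both examples $k=0$ and $U\to0$. Statements about the data hold with probability tending to one as $n\to\infty$.

*Dependence on $\alpha_2$.* Fix $\alpha>0$ and let $n$ be even. Take $\epsilon=0$, $a=c_\sigma=\eta=1$, $e^{\mu_\star}=n^{-1}\log^2n$, $\alpha_1=\log n$ and $\alpha_2=\alpha+1$. Let $A_\star$ equal $0$ on the upper half of the rows and $1$ on the lower half. To form $Z_\star$, start from the matrix equal to $\alpha$ on the upper half and $-\alpha$ on the lower half. Add a diagonal matrix of trace zero with $2\lceil\log^3n\rceil$ nonzero entries, each $\pm1/n$. Then $r_Z\sim2\log^3n$, and the observed proportion is $p\sim e^{\mu_\star}\cosh\alpha$.

Omit the nuclear-norm constraint in (2.1) for the moment. Averaging $Z$ separately over the observed and the unobserved entries preserves feasibility and does not decrease $\ell$. The result has the form $c(W-pJ)/(1-p)$, and $\ell$ increases with $c$. So for each $\mu$ the maximizer is $\alpha_2(W-pJ)/(1-p)$. Its nuclear norm is at most $\alpha_2n\{np/(1-p)\}^{1/2}\le\alpha_2nr_Z^{1/2}$, so it equals $\hat Z$.

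The score equation for $\mu$ is then

$$p\{1-f(\mu+\alpha_2)\}=(1-p)f\{\mu-\alpha_2p/(1-p)\}.$$

Its root satisfies $f(\mu)\sim p$ and lies in $[-\alpha_1,\alpha_1]$. Thus $f(\hat\mu)\sim e^{\mu_\star}\cosh\alpha$.

By Chernoff's inequality, all row and column sums of the nonnegative matrix $V=(w_{ij}Y_{ij})$ are at most $2ne^{\mu_\star-\alpha}$. The same bound therefore holds for $\|V\|$. With $\tau=10e^{-2\alpha}/n$ we get $2\|V\|/f(\hat\mu)<n^2\tau$, so zero is the unique solution of (2.3). The error is $1/2$.

On the other hand, $nh_{(1),0}\tau\to10e^{-\alpha}$ and $n\Delta\to0$. The hypothesis on $\tau$ eventually holds for any $C_4$, and the right side of (3.2) tends to $100C_6e^{-2\alpha}$. Hence $C_6\ge e^{2\alpha}/200$, where $\alpha$ is arbitrary.

*Dependence on $\mu_\star$.* Take $\alpha_2=0$, $\mu_\star=\alpha_1=n$, $A_\star=J$ and $a=2$, with independent symmetric signs as noise. Then $h_{(1),0}=1$, and $\tau=C_4\Delta$ is exponentially small. All entries are observed, all weights are at least $1$, and $Y$ is feasible in (2.3). Hence $d^2(\hat A_0,Y)\le\tau\|Y\|_*\to0$. It follows that $d^2(\hat A_0,A_\star)\to1$, while the right side of (3.2) tends to zero. ∎

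## References

Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. *Information and Inference* **3**, 189–223.

Fouda, K., Labbe, A. and Oualkacha, K. (2026). Incomplete matrix regression. arXiv:2606.26325.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* **20**, 282–303.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

Ma, W. and Chen, G. H. (2019). Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. arXiv:1910.12774.

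Mao, X., Wong, R. K. W. and Chen, S. X. (2021). Matrix completion under low-rank missing mechanism. *Statistica Sinica* **31**, 2005–2030. arXiv:1812.07813.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* **4**, 839–860.

Negahban, S. and Wainwright, M. J. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *Journal of Machine Learning Research* **13**, 1665–1697.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

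Wang, J. and Wong, R. K. W. (2026). Low-rank distributional matrix completion. arXiv:2606.04176.
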